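# Locally Fair Partitioning in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square containing $n$ red and blue voters is to be divided into districts of $\sigma=n/k$ voters. A partition is *locally fair* if no well-shaped region of about $\sigma$ voters has a majority of same-colored voters who lost in their own districts. Agarwal, Ko, Munagala and Taylor showed that on a line such a partition need not exist, even when population balance and the majority requirement are relaxed considerably. They left the plane as their main open question.

We show that in the plane neither relaxation is needed if districts may be less compact than the regions that challenge them. Suppose the population density is within a factor $\Lambda\ge2$ of its average and $\sigma\ge\mathrm{poly}(\Lambda/p)$. Then, for every coloring, there is a partition into simple polygons of exactly $\sigma$ voters and Polsby–Popper score $(p/\Lambda)^{O(1)}$ against which no simple polygon of score at least $p$ deviates, even by a simple majority. The bound is independent of $n$ and $k$, and its polynomial form is necessary.

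Convex districts give no guarantee: for every nontrivial majority threshold, there is a coloring of a uniform grid on which every balanced convex partition has a deviating rectangle. Finally, for arbitrary point sets in general position, districts with $(ks)^{O(1)}$ sides suffice against all $s$-gons, and they can be computed in polynomial time for fixed $s$.

## 1 Introduction

Every districting plan leaves some voters on the losing side. Their loss is hard to defend when they live close enough together to be the majority of a reasonable district that the plan did not draw. Agarwal, Ko, Munagala and Taylor [1] turned this observation into a stability requirement modeled on the core of a cooperative game.

In their model, a district contains between $(1-\varepsilon)\sigma$ and $(1+\varepsilon)\sigma$ voters, each red or blue. A voter is *unhappy* if the other color wins her district. A region of allowable population *deviates* if its unhappy voters of one color form a majority in it and number more than $\beta\sigma$. A plan with no deviating region is $(\varepsilon,\beta)$-locally fair. The pair $(0,1/2)$ corresponds to equal districts and simple majority rule.

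For voters on a line, [1] shows that a fair partition need not exist when $1/2\le\beta<1-\varepsilon$. With equal districts, then, no $\beta<1$ can be guaranteed. That paper names the plane as its main open question. It suggests that a wider range of parameters may be attainable there if the voters are not concentrated along a curve. Later experiments found fair or nearly fair plans for real states [2], but to our knowledge no existence theorem in the plane has been proved.

In the plane one must say which shapes are permitted, both for the districts and for the regions that challenge them. We show that this choice decides the answer. For three natural classes of shapes, holding both sides to the same standard gives no guarantee. Giving the districts a bounded allowance in compactness makes $(0,1/2)$ attainable whenever the density is bounded and $\sigma$ is large.

### 1.1 Our Results

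The map is a square throughout, and all regions are simple polygons.

**Exact fairness with compact districts.** Suppose the population density is within a factor $\Lambda\ge2$ of its average, and challengers must have Reock score at least $\rho$ and Polsby–Popper score at least $p$. For $\sigma\ge\mathrm{poly}(\Lambda/(\rho p))$, we prove that every coloring has a partition with exactly equal populations and no deviation by a simple majority (Theorem 4). Its districts have Reock score at least $\gamma$ and Polsby–Popper score at least $\gamma p$, where $\gamma=(\rho/\Lambda)^{O(1)}$.

Thus, for fixed $\rho$ and $\Lambda$, exact local fairness costs a constant factor in the Polsby–Popper score, however many districts there are. The exponents are large and we have not optimized them. The districts may contain narrow corridors.

**The allowance is necessary.** Convex districts, and in particular rectangles, cannot guarantee any $\beta<1+\varepsilon$, even on a uniform grid and against rectangles alone (Theorem 12). No region can deviate when $\beta\ge1+\varepsilon$, so this threshold is exact. For convex districts the plane is therefore worse than the line.

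For any $\beta<1$, small $p$ and large $\Lambda$, withstanding all regions of Polsby–Popper score $p$ can force a district of score $O(p/((1-\beta)\Lambda))$ (Theorem 13). In this range, the best score compatible with exact fairness is $(p/\Lambda)^{\Theta(1)}$.

**Arbitrary point sets and computation.** For points in general position, with no density assumption, districts with $(ks)^{O(1)}$ sides achieve exact fairness against all $s$-gons (Theorem 14). They can be computed in polynomial time for fixed $s$. The construction of Theorem 4 also runs in polynomial time if the challengers are given as a list (Theorem 15).

**Techniques.** The main difficulty is that a region may deviate by a single vote, so rounding errors cannot be ignored. We create a margin for error by working fractionally. Each color takes a thin layer of every member of a sparse family of sets that it wins. Mixtures of such layers are again winning, and they make a fixed fraction of every potential challenger happy.

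This works wherever a color wins enough sets to assemble whole districts from the layers. Where it does not, its winning sets are isolated, and we treat their surroundings separately. There we obtain either a margin or exactly one district of that color, whose unhappy voters are too few to deviate.

### 1.2 Related Work

**Local fairness.** Ko, Taylor, Agarwal and Munagala [2] extend the model of [1] to planar precinct graphs. They prove that auditing and finding fair plans are NP-complete, and they give heuristics. Relaxed cores are known to be nonempty in clustering [3] and in committee selection [4], where a deviating coalition receives a smaller budget than it would otherwise be entitled to. Theorem 4 is in the same spirit, with compactness as the budget.

**Compactness and fairness.** Alexeev and Mixon [5] show that no fixed Polsby–Popper bound is compatible with a nontrivial guarantee on the efficiency gap, even for lattice populations. Theorem 4 shows that local fairness behaves differently. We borrow their device of counting the small squares met by district boundaries.

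**Geometric tools.** Equitable subdivisions [6] give every convex part the same share of each color, but do not control deviating regions. We round by network flows, as in [7]. Connecting color classes by routing curves around trees goes back to work on graph drawing and non-crossing Steiner forests [8, 9, 10]. We need a version in which the cost of each district does not grow with $k$. Section 5 uses Willard's partition tree [11].

## 2 Preliminaries

An instance is a set $X$ of $n=k\sigma$ red and blue voters in the interior of the unit square, called the *map*. A *region* is a simple polygon in the map with no voter on its boundary. We write $|D|$ for the number of voters in $D$. A *partition* is a set of regions, called districts, that have disjoint interiors and cover the map.

A set of voters is red if more than half of it is red, and blue otherwise. A voter is *unhappy* if her color differs from that of her district. We write $\bar c$ for the color other than $c$.

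**Locally fair partitions.** Let $\varepsilon\in[0,1/2]$ and $\beta\ge1/2$. A region $D$ is *allowable* if $(1-\varepsilon)\sigma\le|D|\le(1+\varepsilon)\sigma$. A partition is *balanced* if all its districts are allowable.

**Definition 1** (after [1]). An allowable region $D$ is *$\beta$-deviating* if it has more than $\max\{|D|/2,\beta\sigma\}$ unhappy voters of one color. A balanced partition is *$(\varepsilon,\beta)$-locally fair against* a family $\mathcal D$ if no region of $\mathcal D$ is $\beta$-deviating.

**Definition 2.** A partition is *exactly fair against* $\mathcal D$ if each district has exactly $\sigma$ voters, and no $D\in\mathcal D$ with $|D|\le2\sigma$ has more than $\max\{|D|,\sigma\}/2$ unhappy voters of one color.

An exactly fair partition is $(\varepsilon,\beta)$-locally fair for all $\varepsilon$ and $\beta$ at once.

**Compactness.** A region of area $A$ and perimeter $P$ has *Polsby–Popper score* $4\pi A/P^2$. Its *Reock score* is $A$ divided by the area of its smallest enclosing disk. It is *$(\rho,p)$-compact* if its Reock score is at least $\rho$ and its Polsby–Popper score is at least $p$.

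**Density.** The next definition expresses that the voters are not concentrated. It does not restrict their colors.

**Definition 3.** An instance is *$\Lambda$-spread* if every axis-parallel square in the map of area $a\ge\sqrt\sigma/n$ contains between $an/\Lambda$ and $\Lambda an$ voters.

We use the following standard fact.

> **(F)** A connected union of segments of total length $\ell$ meets $O(\ell/r+1)$ squares of a grid of side $r$.

Whenever an auxiliary line passes through a voter, we move it slightly.

## 3 Existence of Exactly Fair Partitions

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Let $\Lambda\ge2$, $\rho,p\in(0,1]$ and $\gamma=(\rho/\Lambda)^C$. Every $\Lambda$-spread instance with $\sigma\ge(\Lambda/(\rho p))^C$ has a partition into $(\gamma,\gamma p)$-compact districts that is exactly fair against all $(\rho,p)$-compact regions.*

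A region of perimeter $P$ lies in a disk of radius $P/2$. Its Reock score is therefore at least a tenth of its Polsby–Popper score, and we may take $\rho=p/10$.

**Corollary 5.** *For $\Lambda\ge2$ and $\sigma\ge(\Lambda/p)^{O(1)}$, every $\Lambda$-spread instance has a partition with Polsby–Popper scores $(p/\Lambda)^{O(1)}$ that is exactly fair against all regions of Polsby–Popper score at least $p$.*

The rest of this section proves Theorem 4. The notation $O^*(\cdot)$ hides factors polynomial in $\Lambda/\rho$. Every lower bound that we need on $\sigma$ is polynomial in $\Lambda/(\rho p)$.

Rescale the map to $[0,W]^2$ with $W=\lceil\sqrt k\rceil$, and replace $\Lambda$ by $\lceil4\Lambda\rceil$. Every axis-parallel square in the map of side $r\ge2\sigma^{-1/4}$ now holds between $\sigma r^2/\Lambda$ and $\Lambda\sigma r^2$ voters. By (F) with $r=\Theta(\sigma^{-1/4})$, a region $D$ of area $A$ and perimeter $P$ satisfies
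$$\sigma(A-e)/\Lambda\le|D|\le\Lambda\sigma(A+e),\qquad e=O\big((P+1)\sigma^{-1/4}\big).\tag{1}$$

### 3.1 Coalitions, nets and pixels

Call the squares of the unit grid *cells*. A *fence* is a finite union of segments that avoids the voters and whose union with the cell boundaries is connected. It *separates* a set $S\subseteq X$ if no face of this union contains both a voter in $S$ and a voter outside $S$. A union of fences is a fence.

Order the voters by visiting the cells row by row in alternating directions, sweeping each cell with a line of a fixed generic slope. Any interval of this order is separated by a fence of length at most 3. Cut the order into $k$ *blocks* of $\sigma$ consecutive voters. Each cell holds at least $\sigma/\Lambda$ voters, so blocks have diameter $O(\Lambda)$.

A *coalition* is a set of exactly $\sigma$ voters that has diameter at most $\Delta$ and is separated by a fence of length at most $K$. The next lemma fixes these parameters.

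**Lemma 6.** *There are integers $\Delta=O^*(1)$ and $K=O^*(p^{-1/2})$, with $K\ge\Delta^2$, such that every block is a coalition and the following holds. If a $(\rho,p)$-compact region $D$ with $|D|\le2\sigma$ has more than $\max\{|D|,\sigma\}/2$ unhappy voters of color $c$, then some coalition has more than $\sigma/2$ unhappy voters of color $c$.*

*Proof.* Let $D$ have area $A$ and perimeter $P$. If $A\ge1$, then $P\le4A/\sqrt p$, so $e\le A/2$ in (1). Hence $A\le4\Lambda$. It follows that $D$ has diameter $O(\sqrt{\Lambda/\rho})$ and perimeter $O(\sqrt{\Lambda/p})$. Its boundary, joined to a cell boundary by one segment, is a fence.

If $|D|\ge\sigma$, arrange the voters of $D$ cyclically in order. By averaging, some $\sigma$ consecutive ones include more than $\sigma/2$ unhappy voters of color $c$. If $|D|<\sigma$, enlarge its voter set to size $\sigma$ by adding an initial interval of a block that it meets. In both cases the fence grows by at most 3 and the diameter by $O(\Lambda)$. ∎

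We keep only the part of a coalition's fence that lies in cells containing its voters. Set
$$N=18\Lambda\Delta^2,\quad M=1000N,\quad L=30\Lambda M,\quad R=3ML,\quad \eta=\frac1{800R^2}.$$
The first four quantities and $1/\eta$ are $O^*(1)$, and $L\ge20\Delta$.

**Nets.** For each color $c$, we build a family $\mathcal N_c$ of coalitions of color $c$. Start with all blocks of color $c$. While some coalition of color $c$ has more than $\sigma/2$ voters not yet covered, add it. Let $T_c$ be the final set of covered voters. Then:

- **(N1)** Every coalition of color $c$ has at least $\sigma/2$ voters in $T_c$.
- **(N2)** We have $|\mathcal N_c|\le2k$, and each cell meets at most $N$ members of $\mathcal N_c$.
- **(N3)** A member of $\mathcal N_c$ that is not a block meets a block of color $\bar c$.

For (N2), note that each member covers more than $\sigma/2$ new voters, and the members meeting a given cell lie within $9\Delta^2$ cells.

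**Pixels and atoms.** Refine the cells by a grid of side $w$. A *pixel* is the set of voters of one block in one square of this grid. A coalition *splits* a pixel if it contains some but not all of its voters. In that case its fence meets the pixel's square.

The fence, together with the boundaries of the $O(\Delta^2)$ surrounding cells, is connected and has length $O(K)$. By (F), the split pixels hold $O(K\Lambda w\sigma)$ voters. We choose an integer $1/w=O^*(K)$ so that
$$\text{the pixels split by any one coalition hold at most }\eta\sigma/8\text{ voters.}\tag{2}$$

Two voters are in the same *atom* if they lie in the same pixel and in the same members of both nets. Let $f_c(v)$ be the fraction of voters of color $c$ in the atom of $v$.

**Vectors.** A *vector* is a function $x:X\to[0,\infty)$ that is constant on atoms. Its *mass* is $|x|=\sum_vx(v)$. Its *$c$-mass* is its sum over the voters of color $c$, which equals $\sum_vf_c(v)x(v)$. Put
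$$\tau_{\rm red}=\frac{\lfloor\sigma/2\rfloor+1}{\sigma},\qquad\tau_{\rm blue}=\frac{\lceil\sigma/2\rceil}{\sigma}.$$
A set of $\sigma$ voters has color $c$ exactly when at least $\tau_c\sigma$ of them have color $c$. Note that $1/2\le\tau_c\le1/2+1/\sigma$ and $\tau_{\rm red}+\tau_{\rm blue}>1$.

A vector $x$ is *$c$-winning* if its $c$-mass is at least $\tau_c|x|$. A union of atoms $S$ is $c$-winning if its indicator $1_S$ is. Nonnegative combinations of $c$-winning vectors are $c$-winning, and no nonzero vector is winning for both colors. An atom is *$c$-relevant* if it is $c$-winning and meets a coalition of color $c$.

### 3.2 A fractional partition

A *fractional partition* consists of $k$ vectors of mass $\sigma$ that sum to $1_X$. We begin with the lemma that serves a color in an area where it is the minority.

**Lemma 7.** *Let $Q$ be a union of blocks that is not $c$-winning. Let $\mathcal C$ be a nonempty family of members of $\mathcal N_c$ contained in $Q$. Let $Z\subseteq Q$ be a $c$-winning union of atoms with $|Z|\ge\sigma$. Write $f=f_c$. There are an integer $t\ge1$ and a $c$-winning vector $x\le1_Q$ of mass $t\sigma$ such that:*

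1. *$f(1-x)\le0.48$ on $Z$, and $x\ge1/(100|\mathcal C|)$ on $\bigcup\mathcal C$;*
2. *if $t=1$, then $x$ is supported on $Z\cup\bigcup\mathcal C$;*
3. *if $t\ge2$, then $(1-f)x\le0.48$ everywhere.*

*Proof.* By the Cauchy–Schwarz inequality,
$$\frac{\sum_Zf^3}{\sum_Zf^2}\ge\frac{\sum_Zf^2}{\sum_Zf}\ge\frac{\sum_Zf}{|Z|}\ge\tau_c.$$
So $f1_Z$ and $f^21_Z$ are $c$-winning. Let $S=\sum_Zf^2$ and $a=\frac23f^21_Z$. We first find a $c$-winning vector $y\ge a$ whose mass is a multiple of $\sigma$.

If $|a|\le\sigma$, let $t=1$ and let $y$ be a convex combination of $a$ and $1_Z$ of mass $\sigma$.

Otherwise let $t=\lceil|a|/\sigma\rceil\ge2$, so that $|a|\le t\sigma\le2|a|=\frac43S$. Put
$$a'=0.9f1_Z+\kappa(1-f)1_Q,$$
where $\kappa\ge0$ is the least value for which $|a'|\ge\frac43S$. Since $Q$ is not $c$-winning, $\sum_Q(1-f)\ge0.99\sum_Qf\ge0.99S$. Also $\sum_Zf\ge S$. As $0.9+0.45\cdot0.99>\frac43$, we get $\kappa\le0.45$.

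The vector $a'$ is $c$-winning. For $\kappa=0$ this was shown above. For $\kappa>0$, its mass is $\frac43S$ and its $c$-mass is at least $0.9S$. Moreover, $a\le a'\le0.9$ and $(1-f)a'\le0.45(1-f^2)\le0.45$. Let $y$ be a convex combination of $a$ and $a'$ of mass $t\sigma$.

In both cases, let $z$ be the average of the indicators of the members of $\mathcal C$, and set
$$x=\Big(1-\frac1{100t}\Big)y+\frac z{100}.$$
This vector is $c$-winning and has mass $t\sigma$. If $t=1$, it is at most 1 and has the stated support. If $t\ge2$, then $x\le0.91$ and $(1-f)x\le0.46$. On $\bigcup\mathcal C$ we have $z\ge1/|\mathcal C|$. On $Z$ we have $f(1-x)\le f-0.66f^3$, whose maximum over $[0,1]$ is $2/(3\sqrt{1.98})<0.48$. ∎

**Zones.** Assume for now that $W\ge2R$. Link two members of $\mathcal N_c$ if their distance is at most $L$. A connected component $\mathcal C$ of this graph is *small* if it has fewer than $M$ members. Distances to $\mathcal C$ are measured to its voters. Any connected family of at most $M$ members has diameter at most $M(L+\Delta)\le1.05ML$.

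The *zone* of a small component $\mathcal C$ is the union of the blocks at distance at most $L/4$ from $\mathcal C$. We call it a *$c$-zone* if $\mathcal C\subseteq\mathcal N_c$.

**Lemma 8.** *Zones are pairwise disjoint. If $Q$ is the $c$-zone of $\mathcal C$, then:*

- *(a) Every member of $\mathcal N_c$ that meets $Q$ belongs to $\mathcal C$. Every coalition of color $c$ that meets $Q$ meets a member of $\mathcal C$.*
- *(b) Every member of either net is contained in $Q$ or disjoint from it.*
- *(c) The zone $Q$ has at least $2M$ blocks. Within distance $0.6L$ of $\mathcal C$ there are also $2M$ blocks of color $\bar c$ that lie in no zone.*

*Proof.* Call a block *near* a point $o$ of the map if it has a voter within $L/10$ of $o$. The disk of this radius contains an axis-parallel square of side $L/20$ inside the map. So at least $L^2/(400\Lambda)\ge2M$ blocks are near every point.

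Two small components of the same color are more than $L$ apart by definition. Suppose two of different colors were within distance $L$, and let $o$ be the midpoint of a closest pair of their voters. Every block near $o$ is within $L$ of both components, so it belongs to the one of its own color. But the two have fewer than $2M$ members together. Hence all small components are more than $L$ apart, and their zones are disjoint.

(a) Every voter of $Q$ is within $L/4+\Delta$ of $\mathcal C$, which gives the first claim. A coalition of color $c$ that meets $Q$ meets a member of $\mathcal N_c$ by (N1). That member is within $L/4+2\Delta\le L$ of $\mathcal C$, so it belongs to $\mathcal C$.

(b) By (a), it suffices to consider a member $D$ of $\mathcal N_{\bar c}$ that meets $Q$ and is not a block. By (N3), $D$ meets a block of color $c$. This block is within $L/4+2\Delta$ of $\mathcal C$, so it belongs to $\mathcal C$. Thus all of $D$ is within $\Delta$ of $\mathcal C$, and $D\subseteq Q$.

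(c) The blocks near a voter of $\mathcal C$ lie in $Q$. Since $W\ge2R$, the map also has a point $o$ at distance exactly $L/2$ from $\mathcal C$. The voters of a block near $o$ are at distances between $0.4L-\Delta$ and $0.6L+\Delta$ from $\mathcal C$. Such a block is within $0.6L$ of $\mathcal C$ but not in $\mathcal C$, so it has color $\bar c$. Its distance from every small component is at least $0.4L-\Delta>L/4$, so it lies in no zone. ∎

A $c$-zone is *open* if it is $c$-winning, and *closed* otherwise. We now construct the fractional partition. Some vectors receive a *label*, which is the color that their district will have.

**Step 1: closed zones.** Let $Q$ be a closed $c$-zone with component $\mathcal C$. Let $Z$ be the union of one member of $\mathcal C$ and all $c$-relevant atoms in $Q$. It is $c$-winning, being the disjoint union of that member and some $c$-winning atoms. By Lemma 8(a), all of $Z$ is within $2\Delta$ of $\mathcal C$.

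Apply Lemma 7. Divide $x$ into $t$ equal vectors labeled $c$. Divide $1_Q-x$ into equal vectors of mass $\sigma$ labeled $\bar c$.

**Step 2: requests.** Each color $c$ makes the following *requests*, all of which are $c$-winning vectors:

- $0.6\cdot1_A$ for each $c$-relevant atom $A$ outside the closed zones;
- $\frac1{100N}\cdot1_D$ for each $D\in\mathcal N_c$ outside the closed zones;
- $0.1\cdot1_Q$ for each open $c$-zone $Q$.

The requests vanish on closed zones. Those of both colors together sum to at most $0.6+0.02+0.1=0.72$ at each voter. Anchor each request at a voter of its support.

*Claim. For every request of color $c$, the requests of color $c$ anchored within distance $R$ of its anchor have total mass at least $10\sigma$.*

A request of the third kind has this mass by itself. For the first two kinds, there is a member $D\in\mathcal N_c$ within $2\Delta$ of the anchor that lies in no closed $c$-zone. For an atom, (N1) supplies $D$. If $D$ lay in a closed $c$-zone, it would belong to that zone's component, and the atom would lie in the zone too.

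If the component of $D$ is small, its zone is therefore open, and the request for that zone suffices. Otherwise take a connected family of $M$ members that includes $D$. If none lies in a closed zone, their requests have mass $M\sigma/(100N)=10\sigma$. If one does, that zone is a $\bar c$-zone by Lemma 8(a). Then Lemma 8(c) gives $2M$ blocks of color $c$ whose requests suffice. In all cases the anchors are within $2.1ML+L+4\Delta\le R$ of the given anchor. This proves the claim.

For each color, choose a maximal set of anchors that are pairwise more than $2R$ apart. Assign every request of that color to a nearest chosen anchor, and add up the requests assigned to each. By the claim, each sum has mass at least $10\sigma$. Its support has diameter at most $6R$.

Multiply each sum by a factor in $[1,1.1]$ so that its mass becomes a multiple of $\sigma$. Divide it into equal vectors of mass $\sigma$, labeled with its color. These vectors use at most $0.8$ of each voter.

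**Step 3: the remainder.** At least $0.2$ of each voter outside the closed zones is still unused, and the unused mass is a multiple of $\sigma$. Divide the map into a grid of rectangles made of cells, with sides between $2R$ and $4R$.

Each rectangle contains $2M$ blocks that lie in no zone. Indeed, either the blocks near its center qualify, or one of them lies in a zone and Lemma 8(c) provides such blocks within distance $R$ of the center. So each rectangle has unused mass at least $\sigma$.

Visit the rectangles row by row in alternating directions. Cut the unused mass into consecutive unlabeled vectors of mass $\sigma$, sharing atoms fractionally where needed. Each vector is supported in at most two adjacent rectangles.

**Small maps.** If $W<2R$, choose a color $c$ for which $X$ is not $c$-winning. If no coalition has color $c$, use the blocks themselves, all labeled $\bar c$. Otherwise regard $X$ as a single closed $c$-zone with $\mathcal C=\mathcal N_c$, and perform Step 1 only. Here $|\mathcal C|\le2k\le8R^2$.

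In every case, all supports have diameter at most $9R$, and $1/(100|\mathcal C|)\ge\eta$ in Step 1. Let $y_c$ be the sum of the vectors labeled $c$, and put
$$u_c=f_c(1-y_c).$$
This is the density of voters of color $c$ that are not assigned to a vector with their own label.

**Lemma 9.** *Let $D$ be a coalition of color $c$. Either $D$ lies inside a closed $\bar c$-zone with $t=1$, or*
$$\sum_{v\in D}u_c(v)\le\frac\sigma2-\frac{\eta\sigma}4+1.\tag{3}$$

*Proof.* Assume the first alternative fails. We show that $u_c\le\tau_c$ on $D$, and that $u_c\le\tau_c(1-\eta)$ on $D\cap T_c$. Both bounds exceed $0.48$. Let $v\in D$.

Suppose $v$ lies in a closed $\bar c$-zone, with vector $x$ from Lemma 7. Then $u_c(v)=(1-f_{\bar c}(v))x(v)$. If $t\ge2$, this is at most $0.48$. If $t=1$, then $x(v)=0$, since otherwise all of $D$ would be within $3\Delta$ of the zone's component and hence inside the zone.

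Now suppose $v$ lies in a closed $c$-zone or outside all closed zones. If its atom is $c$-winning, then the atom is $c$-relevant, because it meets $D$. So $u_c(v)\le0.48$ by Lemma 7 or by the atom's request. Otherwise $f_c(v)<\tau_c$. If in addition $v\in T_c$, then by Lemma 8 a member of $\mathcal N_c$ containing $v$ either belongs to the component of $v$'s closed zone or has a request. In both cases $y_c(v)\ge\eta$.

By (N1), the sum in (3) is at most $\tau_c\sigma(1-\eta/2)$, which gives the stated bound. ∎

### 3.3 Rounding

The supports that meet a given pixel lie within distance $O(R)$ of it, where there are $O(\Lambda R^2)\sigma$ voters. Hence each pixel meets at most $m=O^*(1)$ supports. A pixel may have very many atoms, so we must avoid cutting most of them.

**Lemma 10.** *Let $x_1,\dots,x_k$ be a fractional partition in which each pixel meets at most $m$ supports. Then $X$ can be partitioned into sets $S_1,\dots,S_k$ of size $\sigma$ such that:*

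1. *The set $S_i$ meets only pixels that meet the support of $x_i$. Its number of voters of color $c$ is the $c$-mass of $x_i$, rounded up or down.*
2. *For every pixel, color $c$ and index set $I$, the number of the pixel's voters of color $c$ in $\bigcup_{i\in I}S_i$ is within $O(m)$ of the $c$-mass of $\sum_{i\in I}x_i$ on that pixel.*
3. *Every pixel can be cut into $O(m)$ intervals of the order so that voters in the same interval and the same atom lie in the same $S_i$.*

*Proof.* Fix a pixel with $a$ atoms. For the at most $m$ vectors present, treat their values on these atoms as nonnegative variables. Require that they sum to 1 on each atom, and that each vector keeps its red mass and its blue mass on the pixel. A vertex of this nonempty polytope has at most $a+2m$ positive entries. Every atom has at least one. So the atoms with two or more have at most $4m$ positive entries in total.

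For each such shared atom, lay out its voters in order as unit arcs of a circle. An arc occupying a fraction $\lambda$ of the circle contains, on average over rotations, a fraction $\lambda$ of the red. By continuity, some such arc contains exactly that fraction of each color. Give the first vector its share in this way, delete the arc, close the circle, and repeat.

This makes at most $8m$ cuts in the pixel and preserves all red and blue masses on it. Now at most $8m$ voters per pixel are shared.

View the resulting assignment as a flow. Each voter of color $c$ sends one unit to the nodes $(i,c)$. Each node $(i,c)$ passes its flow to a node $i$, which absorbs $\sigma$ units. By the integrality theorem for flows, there is an integral flow that rounds the value on each arc up or down. It changes the assignment only at shared voters. All three properties follow. ∎

Apply the lemma to our fractional partition. Since $\tau_c\sigma$ is an integer, every $c$-winning vector becomes a set of color $c$. Since pixels lie in blocks, the sets that come from a closed zone partition that zone.

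It remains to secure the labels $\bar c$ in a closed $c$-zone. Suppose the zone has $b=O^*(1)$ blocks. The zone is not $c$-winning and $x$ is, so each vector labeled $\bar c$ has the same $c$-mass $\mu<\tau_c\sigma$. Its set has at most $\tau_c\sigma$ voters of color $c$, and it has the wrong color only in case of equality.

If equality occurs, then $\mu>\tau_c\sigma-1$. The $c$-mass of $x$ is then less than
$$b\tau_c\sigma-(b-t)(\tau_c\sigma-1)<t\tau_c\sigma+b.$$
So a set labeled $c$ in the zone has at least $\sigma/2-1-b\ge b$ voters of color $\bar c$. For each wrongly colored set, exchange one of its voters of color $c$ for one of these. Every exchanged voter moves to a set with her own label. Afterwards, every labeled set has the color of its label.

### 3.4 Drawing the districts

The sets $S_i$ may be interleaved in the plane. The next lemma encloses them in disjoint polygons at a cost that depends only on local quantities.

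**Lemma 11.** *Suppose every cell contains a voter. Let $X$ be partitioned into nonempty sets $S_i$ of diameter at most $H$, where $H\ge1$. Suppose one fence separates all of them and has length at most $E$ in each cell. Then the map can be partitioned into regions $\pi_i$ with $\pi_i\cap X=S_i$, diameter $O(H)$ and perimeter $O(H^2(E+H))$. If there is only one cell and the fence has $h\ge1$ segments, each $\pi_i$ has $O(h^2)$ sides.*

*Proof.* Shrink all cells by the same small amount to *boxes* that still contain their voters in their interiors. Give each $S_i$ a horizontal segment, its *rail*. The rail spans the columns of cells from the leftmost to the rightmost one that meets $S_i$. It runs in the highest row that meets $S_i$, strictly between the tops of the boxes and the top of that row. Choose all rails at distinct heights.

In each box, the fence and the box boundary form a connected plane graph. Take a spanning tree of it. Each bounded face is an open disk. In each face containing voters, move the boundary slightly inward to obtain a simple polygon, an *island*, that contains them. Join the island to a vertex of its face by a short *stem*. The voters of an island belong to a single $S_i$, whose rail we call the island's rail. The tree, stems and island boundaries of one box have total length $O(E+1)$.

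From the top left corner of each box, draw a *mast* going up and very slightly to the left. It ends on the highest rail of an island of that box. Take all masts parallel. They have length $O(H)$, are pairwise disjoint, stay in their columns, and miss the other boxes.

Fix a column. For a rail $\ell$ that spans it, let $V_\ell$ be the union of:

- the part of the column on or above $\ell$;
- for each box of the column below $\ell$ whose mast meets $\ell$, its mast, its tree, and those of its islands, with their stems, whose rails are strictly above $\ell$.

Thus $V_\ell$ is a rectangle with disjoint simply connected appendages, each attached at one point of its bottom side. Two properties follow from the definition. If $\ell'$ is above $\ell$, then $V_{\ell'}\subseteq V_\ell$. Also, a voter of the column lies in $V_\ell$ exactly when her rail is strictly above $\ell$.

Choose sufficiently small numbers $\delta_\ell>0$ that decrease strictly with the height of $\ell$ and are the same in all columns. Take the $\delta_\ell$-neighborhood of $V_\ell$ within the column, in the maximum norm. Its lower boundary is a simple polygonal path across the column, with endpoints at distance $\delta_\ell$ below $\ell$. By the two properties, these paths are disjoint and ordered like the rails. Each voter lies between the path of her own rail and the next path below it, or the bottom of the map.

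In each column spanned by the rail of $S_i$, give $\pi_i$ this strip below its path. If the rail is the highest in the column, also give $\pi_i$ everything above the path. Each piece is a simple polygon. The pieces in consecutive columns share exactly one vertical segment of positive length, so $\pi_i$ is a simple polygon.

Every cell has a voter, whose rail passes within $O(H)$ above it. So the gaps between consecutive rails of a column, and those at its top and bottom, are $O(H)$. This gives the diameter bound. Each path goes around the appendages of $O(H)$ boxes, so it has length $O(H(E+H))$. Each district spans $O(H)$ columns, which gives the perimeter bound.

With one cell and $h$ segments, the plane graph has $O(h^2)$ edges, and so does each path. ∎

*Proof of Theorem 4.* Take the sets $S_i$ of Section 3.3 after the exchanges. They have diameter $O(R)$. They are separated by the union of the following fences:

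- the grid of side $w$;
- the fences of the members of both nets, which include the blocks;
- $O(m)$ chords of the square of each pixel, by Lemma 10(3);
- two chords for each exchanged voter.

A cell has $O(\Lambda/w^2)$ pixels and meets at most $2N$ members of the nets. So this fence has length $O^*(K)$ in each cell.

Lemma 11 gives districts of exactly $\sigma$ voters, with diameter $O^*(1)$ and perimeter $O^*(p^{-1/2})$. By (1), each has area at least $1/(2\Lambda)$. They are therefore $(\gamma,\gamma p)$-compact if $C$ is large enough.

By Lemma 6, it remains to show that no coalition $D$ has more than $\sigma/2$ unhappy voters of a color $c$. Such a coalition would have color $c$, so Lemma 9 applies.

Suppose $D$ lies in a closed $\bar c$-zone with $t=1$. Then its unhappy voters of color $c$ all belong to a single district of color $\bar c$. There are at most $\sigma/2$ of them.

Otherwise (3) holds. Unhappy voters of color $c$ lie outside the districts labeled $c$. We count them by Lemma 10(2) in the $O^*(K^2)$ pixels contained in $D$, and by (2) in the pixels that $D$ splits. The exchanges only reduce this count. The total is at most
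$$\frac\sigma2-\frac{\eta\sigma}4+1+O^*(K^2)+\frac{\eta\sigma}8\le\frac\sigma2.$$
∎

## 4 Instances Without Fair Partitions

We now show that Theorem 4 needs both nonconvex districts and a loss in compactness. The notation of Section 3 is not used here.

**Theorem 12.** *Let $\varepsilon\in[0,1/2]$ and $1/2\le\beta<1+\varepsilon$. There are $k$ and $A$ such that, for infinitely many $\sigma$, some coloring of a uniform square grid of $k\sigma$ voters has the following property. Every balanced partition into convex districts has a $\beta$-deviating axis-parallel rectangle of aspect ratio at most $A$.*

*Proof.* Let $\mathcal I_i$ be the division of $[0,1]$ into $16^i$ equal intervals. For $1\le i\le15$ and each $I\in\mathcal I_{i-1}$, take a horizontal segment of *level* $i$ over $I$, at a height within $1/100$ of $i/16$. Choose all heights rational and distinct. For each $I\in\mathcal I_{15}$, take the vertical segment from height 0 to height 1 through the midpoint of $I$. The number $J$ of segments is an absolute constant.

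Fix a rational $\lambda\in[1,1+\varepsilon]$ with $\lambda>\beta$, and a large integer $A$ for which $A\lambda$ is an integer. Thicken each segment symmetrically to a rectangle of area $1/A$, called a *bar*.

Take $[-1,2]^2$ as the map, with a voter at the center of each square of a grid of side $1/\nu$. Choose $\nu$ much larger than $A$, so that bars are unions of grid squares and $\sigma=\nu^2/(A\lambda)$ is an integer. Then $k=9A\lambda$, and each bar has $\lambda\sigma$ voters. Voters in bars are red, and all others are blue.

Consider a red convex district $\pi$. It has more than $\sigma/4$ red voters, so it has at least $\sigma/(4J)$ in some bar $B$. Choose one such bar and say that it *owns* $\pi$. Assume $B$ is horizontal; the vertical case is symmetric.

The bar has $O(\nu/A)$ rows, so one row contains $\Omega(\nu)$ voters of $\pi$. Two of them are at distance $\Omega(1)$. A voter of $\pi$ at distance $d$ from this row spans with them a lattice triangle of area $\Omega(d)$. By Pick's theorem, the triangle contains $\Omega(d\nu^2)$ voters, and by convexity they all lie in $\pi$. Since $|\pi|=O(\nu^2/A)$, we get $d=O(1/A)$.

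So the voters of every district owned by $B$ lie in a strip of width $O(1/A)$ around the line of $B$. For large $A$, this strip misses all other bars parallel to $B$. It contains $O(\nu^2/A^2)=O(\sigma/A)$ voters of perpendicular bars. This has two consequences.

First, a bar that owns no district has only $O(\sigma/A)$ happy voters. It is $\beta$-deviating when $A$ is large.

Second, a red district has at least $\sigma/4-O(\sigma/A)\ge\sigma/5$ voters in its owner. This is at least $2/15$ of the bar's voters. Hence the interior of the district contains a segment that lies in the bar and covers at least $1/8$ of the bar's length in projection.

Suppose every bar owns a district. Let $I_0=[0,1]$. Given $I_{i-1}$, consider the segment obtained from the level-$i$ bar over $I_{i-1}$. Its projection contains some $I_i\in\mathcal I_i$ with $I_i\subseteq I_{i-1}$. We obtain 15 segments, one at each level, whose projections all contain $I_{15}$.

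The segment obtained from the vertical bar at $I_{15}$ spans a range of heights of length at least $1/8$. This range contains $Y=[i/16-1/50,\ i/16+1/50]$ for some $1\le i\le15$. For large $A$, this segment crosses the rectangle $I_{15}\times Y$ from bottom to top, while the level-$i$ segment crosses it from left to right. So they intersect. Their districts are distinct, since the voters of one lie in a thin horizontal strip. This contradicts the disjointness of the districts' interiors. ∎

**Remark.** These instances are 2-spread for large $\sigma$. By Theorem 4, they have compact nonconvex partitions that are exactly fair against the same rectangles.

**Theorem 13.** *There is an absolute constant $C$ such that the following holds. Let $\varepsilon\in[0,1/2]$, $\beta\in[1/2,1)$, $0<p\le(1-\beta)/4$ and $\Lambda\ge C$. Put*
$$q=\frac{Cp}{(1-\beta)\Lambda}.$$
*For infinitely many $\sigma$, there is a $\Lambda$-spread instance on which every balanced partition with all Polsby–Popper scores at least $q$ has a $\beta$-deviating region of score at least $p$.*

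*Proof.* Let $j=\lfloor(1-\beta)/(4p)\rfloor$, and let $g$ be the largest multiple of 8 with $17g\le\Lambda j$. For large $C$ we have $g\ge\Lambda j/20\ge j$ and $qg\ge C/160$.

Divide the right half of the unit square into a red and blue checkerboard of $2g$ rows, each with $g$ square tiles. Each tile holds a $u\times u$ grid of voters of its color, where $u$ is large. Set $\sigma=gu^2/8$. Spread $j\sigma$ blue voters on a fine uniform grid over the left half.

Then $k=16g+j\le17g\le\Lambda j$. The densities of the two halves, relative to the average, lie in $[2/\Lambda,2]$. So the instance is $\Lambda$-spread for large $u$.

A balanced partition has at most $2k\le34g$ districts, of total area 1. If all scores are at least $q$, the Cauchy–Schwarz inequality bounds the total perimeter by $O(\sqrt{g/q})$. By (F), the district boundaries meet $O(g\sqrt{g/q}+g)$ tiles. This is at most $g^2/2$ when $C$ is large.

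Pair the tiles into $g^2$ horizontal dominoes. At least half of the dominoes lie inside single districts, and in each of these one tile is entirely unhappy. Some row therefore has $g/8$ entirely unhappy tiles of one color. Together they hold $\sigma$ voters.

Join these tiles by a thin voter-free strip along the bottom of the row. At the left end of the strip, attach a square of area $p$ in the left half. This square holds $(2pj+o(1))\sigma<(1-\beta)\sigma$ voters. Drop some tiles, and trim one to a staircase, so that exactly $\sigma$ voters remain.

The result is a simple polygon with more than $\beta\sigma$ unhappy voters of one color. Its area is at least $p$, and its perimeter is at most $4\sqrt p+1+\frac14+o(1)<3$. Its score is therefore at least $4\pi p/9>p$. ∎

Taking $\Lambda\ge C/(1-\beta)$ gives $q\le p$. So imposing the same score $p\le(1-\beta)/4$ on districts and challengers does not guarantee $(\varepsilon,\beta)$-fairness.

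## 5 Arbitrary Instances and Algorithms

Without a density assumption, we can still bound the number of sides of the districts independently of the population.

**Theorem 14.** *Let $s\ge3$. Every instance with no three voters collinear has a partition into districts with $(ks)^{O(1)}$ sides that is exactly fair against all regions with at most $s$ sides.*

*Proof.* Treat the whole map as one cell, and define the order and the blocks as before. Now call a set of $\sigma$ voters a coalition if it is separated by at most $s+2$ chords of the map. The second paragraph of the proof of Lemma 6 reduces fairness against $s$-gons to fairness against coalitions. Build the nets as before, so that (N1) holds and $|\mathcal N_c|\le2k$. Put $\eta=1/(200k)$.

For pixels we use Willard's construction [11]. By the ham sandwich theorem, two lines divide a convex set holding $n'$ voters into four parts with at most $\lceil n'/4\rceil$ voters each. Any line meets the interiors of at most three parts. After $d$ rounds there are $4^d$ parts with at most $\lceil n/4^d\rceil$ voters each, and a line meets at most $3^d$ of them.

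Take the least $d$ with $2k(s+2)(3/4)^d\le\eta/8$, so that $4^d=(ks)^{O(1)}$. Let the pixels be the intersections of the blocks with the parts. Then (2) holds whenever $n\ge4^d$.

Suppose $\sigma$ exceeds a sufficiently large fixed power of $ks$. Apply the construction for small maps from Section 3.2, followed by Section 3.3 with $m=k$. In this case the proof of fairness uses only (N1), the bound $|\mathcal N_c|\le2k$, property (2), and the number of pixels. The rounding error is now $O(k^24^d)$, which is still below $\eta\sigma/8-1$. So no coalition has more than $\sigma/2$ unhappy voters of one color. The resulting sets are separated by $(ks)^{O(1)}$ chords, and Lemma 11 draws the districts.

For smaller $\sigma$, we have $n=(ks)^{O(1)}$. Sort the voters by color and cut the list into sets of size $\sigma$. At most one set is mixed, so at most $\sigma/2$ voters are unhappy in total. Apply Lemma 11 to $n$ parallel chords that isolate all the voters. ∎

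**Theorem 15.** *In the real RAM model, the partition of Theorem 14 can be computed in time polynomial in $n$ for fixed $s$. Under the hypotheses of Theorem 4, let $\mathcal D$ be a list of $(\rho,p)$-compact regions. Then a partition into $(\gamma,\gamma p)$-compact districts that is exactly fair against $\mathcal D$ can be computed in time polynomial in $n$ and the total size of the list.*

*Proof.* Halfplanes cut out $O(n^2)$ subsets of $X$. For fixed $s$, the coalitions of Theorem 14 can therefore be listed in polynomial time.

For the second claim, the proof of Theorem 4 works for any family of coalitions that includes the blocks. Use the blocks together with the at most $n$ coalitions that the proof of Lemma 6 derives from each region of $\mathcal D$.

Given the coalitions, the nets are found greedily, and there are at most $n$ atoms. The zones and the fractional partition are explicit. Lemma 10 needs one linear program per pixel, a sweep for each arc, and one flow computation. Lemma 11 needs an arrangement of polynomially many segments, spanning trees, and small offsets. Each step takes polynomial time. ∎

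## 6 Conclusion

For populations of bounded density and large districts, the plane admits local fairness with equal districts and simple majorities. The price is a loss in compactness that does not depend on the number of voters or districts. Some loss is unavoidable, and convex districts cannot give any nontrivial guarantee.

Several questions remain. The best achievable Polsby–Popper score lies between $(p/\Lambda)^{O(1)}$ and $O(p/\Lambda)$, and the true exponent is open. Theorem 13 uses unequal densities, so it does not decide whether any loss is needed on a uniform grid when $p$ is small. Our algorithm needs a list of challengers, and we do not know a polynomial-time construction against all compact polygons. Finally, our corridors pass between voters. In a precinct graph, corridors consume population, and an analogous theorem there would need a different way to connect the districts.

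## References

[1] P. K. Agarwal, S.-H. Ko, K. Munagala, E. Taylor. Locally fair partitioning. *AAAI*, 2022. arXiv:2112.06899.

[2] S.-H. Ko, E. Taylor, P. K. Agarwal, K. Munagala. All politics is local: redistricting via local fairness. *NeurIPS*, 2022. arXiv:2210.11643.

[3] X. Chen, B. Fain, L. Lyu, K. Munagala. Proportionally fair clustering. *ICML*, 2019.

[4] Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. *STOC*, 2020.

[5] B. Alexeev, D. G. Mixon. An impossibility theorem for gerrymandering. *American Mathematical Monthly* 125, 2018. arXiv:1710.04193.

[6] S. Bespamyatnikh, D. Kirkpatrick, J. Snoeyink. Generalizing ham sandwich cuts to equitable subdivisions. *Discrete & Computational Geometry* 24, 2000.

[7] P. V. M. Blagojević, G. Rote, J. K. Steinmeyer, G. M. Ziegler. Convex equipartitions of colored point sets. arXiv:1705.03953.

[8] J. Pach, R. Wenger. Embedding planar graphs at fixed vertex locations. *Graphs and Combinatorics* 17, 2001.

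[9] A. Efrat, Y. Hu, S. Kobourov, S. Pupyrev. MapSets: visualizing embedded and clustered graphs. *Journal of Graph Algorithms and Applications* 19, 2015.

[10] S. Bereg, K. Fleszar, P. Kindermann, S. Pupyrev, J. Spoerhase, A. Wolff. Colored non-crossing Euclidean Steiner forest. arXiv:1509.05681.

[11] D. E. Willard. Polygon retrieval. *SIAM Journal on Computing* 11, 1982.
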